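# Recovering Neighborhood Graphs and Laplacian Spectra Under Heterogeneous Noise by $b$-Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood graphs and their Laplacians are the starting point of spectral clustering and manifold learning. In high dimensions, heterogeneous noise damages them in two ways: it adds a large point-dependent bias to every squared distance, and it adds fluctuations that can exceed the distances between neighbors. Optimal assignment is known to be insensitive to the bias. We ask whether it also recovers the local and spectral geometry of the data, even when the fluctuations dominate. We answer this question for $b$-matching, the assignment problem in which every point receives $b$ neighbors. For arbitrary point sets, its dual variables estimate all noise magnitudes and distances with an $\ell_\infty$ guarantee. For data on a manifold, we determine these variables, and hence the graph, at every point. Under small fluctuations the graph is asymptotically the clean nearest-neighbor graph, while under large fluctuations almost none of its edges join nearest neighbors. Nevertheless, after a reweighting by the dual slack, its Laplacian converges spectrally to the same weighted Laplace–Beltrami operator in both regimes. The construction uses no bandwidth and no knowledge of the intrinsic dimension, the density, or the noise.

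**Keywords:** $b$-matching, optimal assignment, heterogeneous noise, graph Laplacian, spectral convergence

## 1 Introduction

Many methods of data analysis begin by joining each observation to its nearest neighbors. For clean samples from a manifold, the Laplacian of the resulting graph approximates a differential operator, whose eigenfunctions provide embeddings and clusterings [2, 3]. This approximation relies on the smallest distances in the dataset, which are the ones most easily destroyed by noise.

### 1.1 The influence of noise on neighborhood graphs

Suppose that we observe $y_i=x_i+\eta_i\in\mathbb R^d$ for $i\in[n]$, where $x_i$ is a clean point and $\eta_i$ is noise. Write $D_{ij}=\|x_i-x_j\|^2$ and $\widetilde D_{ij}=\|y_i-y_j\|^2$. For $i\ne j$,
$$
\widetilde D_{ij}=D_{ij}+r_i+r_j+\epsilon_{ij},\qquad r_i=\|\eta_i\|^2,\qquad \epsilon_{ij}=2\langle x_i-x_j,\eta_i-\eta_j\rangle-2\langle\eta_i,\eta_j\rangle. \tag{1}
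$$
Li, Kluger and Landa [1] observed that the linear sum assignment problem is invariant to the bias $r_i+r_j$. They used two assignments to estimate $r$ and $D$, and bounded the average error. They left open the question of $\ell_\infty$ bounds, which they proposed as a route to a convergence theory for density-adaptive kernels.

Such a theory faces two obstacles. First, a few badly placed points can change the bottom of a Laplacian spectrum, so the graph must be understood at every vertex.

Second, the fluctuations $\epsilon_{ij}$ must be compared with the size of a neighborhood. In intrinsic dimension $m$, the $b$ nearest neighbors of a point lie at squared distance of order $(b/n)^{2/m}$. For isotropic noise with $r_i\asymp1$, the fluctuations have order $d^{-1/2}$, so they dominate once $n\gg b\,d^{m/4}$. In this regime, ranking the distances fails even after the bias is removed exactly.

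### 1.2 Our contributions

We overcome both obstacles with one linear program, the assignment problem with $b$ neighbors per point.

1. **Uniform recovery.** For any point set, the dual variables estimate $r$ and $D$ in $\ell_\infty$ (Theorem 3.1). For $b=1$, only the first assignment of [1] is needed.
2. **The graph at every vertex.** For data on a manifold, the dual variables are uniformly close to $r_i$ plus the solution of an explicit equation (Theorem 3.2). This shows when the graph agrees with the clean nearest-neighbor graph and when it does not (Corollary 3.3).
3. **Spectral recovery.** Our main result, Theorem 3.4, shows that a reweighted Laplacian of this graph converges spectrally to an operator that does not depend on the noise. The result covers arbitrary fluctuations below the neighborhood scale. For a broad class of heterogeneous random noise, it needs no relation at all between the fluctuations and that scale.

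### 1.3 Related work

Jebara, Wang and Chang [4] proposed $b$-matching for graph construction, and it performs well in the experiments of [1]. We know of no previous continuum limit for it, even without noise. It is a discrete form of capacity-constrained transport [10]. Bounds on the longest edge in other Euclidean optimization problems appear in [11].

The closest results concern the doubly stochastic Gaussian kernel. Landa, Coifman and Kluger [5] proved its robustness to heterogeneous noise. Landa and Cheng [6] read the noise magnitudes from its scaling factors, and our use of dual variables is the unregularized analogue of their idea. The Laplacian guarantees of [6, 7] concern the action on smooth functions and require fluctuations that are small compared with the bandwidth. Other robust affinities are proposed in [8, 9].

Laplacians of noisy point clouds are also studied in [16, 17]. The works [18, 19] recover distances from large errors in a different model, where the errors are independent across pairs and there is no bias $r_i+r_j$.

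For clean data, spectral convergence is well understood [12–15]. We borrow the geodesic flow argument of [12], the combination of crude lower bounds with approximate eigenvectors from [14], and the use of weak consistency estimates from [15]. Our stability lemma uses Trevisan's bipartiteness ratio [20]. Lemma B.3(iii) is related to spectral bounds for spherical random geometric graphs [24].

## 2 Geometry recovery via $b$-matching and its dual variables

Fix an integer $1\le b\le n-1$. Let $\mathcal A_b$ be the set of symmetric matrices in $[0,1]^{n\times n}$ with zero diagonal and all row sums equal to $b$. We consider
$$
\min_{A\in\mathcal A_b}\ \sum_{i\ne j}A_{ij}\widetilde D_{ij}. \tag{2}
$$
By duality, $A\in\mathcal A_b$ is optimal if and only if some $\phi\in\mathbb R^n$ satisfies, for all $i\neq j$,
$$
A_{ij}=1\ \text{ if }\ \widetilde D_{ij}<\phi_i+\phi_j,\qquad A_{ij}=0\ \text{ if }\ \widetilde D_{ij}>\phi_i+\phi_j. \tag{3}
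$$
We call $(A,\phi)$ an *optimal pair*. Removing the bias $r_i+r_j$ from the costs leaves $A$ unchanged and replaces $\phi$ by $\phi-r$.

To compute an optimal pair, solve the transportation problem over $0/1$ matrices $\Pi$ with zero diagonal and all row and column sums equal to $b$. If $u,v$ are its row and column multipliers, take $A=(\Pi+\Pi^T)/2$ and $\phi=(u+v)/2$. Problem (2) is the linear programming form of the problem in [4], which also requires $A$ to be integral.

We now explain the reweighting informally. Suppose that $\phi_i-r_i$ varies slowly, and fix the value of the fluctuation. By (3), the displacements $v=x_j-x_i$ of the selected neighbors fill a ball of some radius $R$ in the tangent space. The *slack* $\phi_i+\phi_j-\widetilde D_{ij}$ then equals $R^2-|v|^2$. For $v$ uniform in an $m$-dimensional ball,
$$
\mathbb E\,vv^T=\frac{R^2}{m+2}\,I_m,\qquad \mathbb E\,(R^2-|v|^2)=\frac{2R^2}{m+2}. \tag{4}
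$$
The ratio depends on neither $R$ nor $m$, so it survives averaging over the fluctuation. The observed slack therefore measures the unobserved spread of the clean neighbors. If $S_i$ is the total slack at $i$, we expect
$$
\sum_jA_{ij}\big(f(x_j)-f(x_i)\big)^2\approx\tfrac12S_i\,|\nabla f(x_i)|^2 .
$$

> **Algorithm 1: Geometry recovery via $b$-matching**
>
> 1. Compute an optimal pair $(A,\phi)$ of (2).
> 2. Set $\hat r_i=\phi_i$ and $\hat D_{ij}=\widetilde D_{ij}-\phi_i-\phi_j$.
> 3. Set $S_i=\sum_{j\ne i}(\phi_i+\phi_j-\widetilde D_{ij})_+$.
> 4. If all $S_i>0$, form the Laplacian $(Lf)_i=\sum_jA_{ij}\big(\tfrac2{S_i}+\tfrac2{S_j}\big)(f_i-f_j)$.

## 3 Theoretical guarantees

We begin with a deterministic result and then turn to data on a manifold. The proofs are in the appendices.

**Theorem 3.1.** *Suppose that every $x_i$ has at least $2b+2$ other clean points within distance $\varrho$, and let $\bar\epsilon=\max_{i\ne j}|\epsilon_{ij}|$. For every optimal pair,*
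$$
\max_i|\hat r_i-r_i|\le9\varrho^2+12\bar\epsilon,\qquad \max_{i\ne j}|\hat D_{ij}-D_{ij}|\le18\varrho^2+25\bar\epsilon .
$$

For $b=1$ and data as in Assumption 1 below, $\varrho^2=O((\log n/n)^{2/m})$ with high probability. The noise term in [1] is a bound on $\bar\epsilon$. Thus the dual estimator attains the average-error rate of [1] at every entry, up to a logarithm.

**Assumption 1.** $\mathcal M$ is a fixed smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge2$. It is isometrically embedded in $\mathbb R^d$ with reach bounded below. The $x_i$ are i.i.d. with a fixed smooth density $p>0$.

Let $v_m$ be the volume of the unit ball in $\mathbb R^m$, and set
$$
h=(b/n)^{1/m},\qquad \rho(x)=\big(b/(nv_mp(x))\big)^{1/m}.
$$
To model noise levels that vary between nearby points, we attach to each point an unobserved parameter $s_i$. The $s_i$ are i.i.d. uniform on $[0,1]$ and independent of the clean points. We write $\theta_i=(x_i,s_i)$.

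**Assumption 2.** One of the following holds.

(a) *Arbitrary small fluctuations.* For a deterministic $\nu$, we have $|\epsilon_{ij}|\le\nu(h^2+D_{ij})$ for all $i\ne j$. In this case we set $\tau=0$ and $\tau(\cdot,\cdot)\equiv0$.

(b) *Random fluctuations.* We have $\eta_i=\Sigma(\theta_i)^{1/2}\xi_i$. Given all the $\theta_j$, the coordinates of $\xi_1,\dots,\xi_n$ are independent and centered, with unit variance and bounded sub-Gaussian norm. For some $\tau,\nu>0$, the function
$$
\tau(\theta,\theta')=2\sqrt{\operatorname{Tr}\big(\Sigma(\theta)\Sigma(\theta')\big)}
$$
takes values in $[c\tau,\tau]$ and is $C\tau$-Lipschitz, and $\|\Sigma(\theta)\|_{\rm op}\le\nu^2\tau$.

Case (a) places no condition on the $r_i$ and allows any dependence. If its bound holds only on an event, our conclusions hold on that event. In case (b), $\tau$ is the size of the fluctuations, and the ratio $\tau/h^2$ is unrestricted. Define
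$$
\ell=\sqrt{h^2+\tau},\qquad \delta=b^{-1/2}+\ell+\nu .
$$

**Convention.** The remaining results hold under Assumptions 1 and 2, in the following sense. There are constants $C,n_0$ such that, if $n\ge n_0$ and
$$
\bar\delta:=\delta\,(\log n)^C\le1,
$$
then with probability at least $1-n^{-10}$ the conclusion holds for every optimal pair. Constants may depend on $\mathcal M$, $p$, the constants in the assumptions, and the eigenvalue index $k$. They do not depend on $n,d,b,\tau$ or $\nu$.

Let $Z$ be a standard Gaussian variable, and write $\tau_x(s,s')=\tau((x,s),(x,s'))$.

**Theorem 3.2.** *The equation*
$$
\int_0^1\mathbb E\big(\psi(x,s)+\psi(x,s')+\tau_x(s,s')Z\big)_+^{m/2}\,ds'=\rho(x)^m \tag{5}
$$
*has a unique continuous solution $\psi$ on $\mathcal M\times[0,1]$, and*
$$
\max_i|\phi_i-r_i-\psi(\theta_i)|\le\bar\delta\,\ell^2 .
$$

By (3), this determines every entry of $A$ outside a thin shell. In case (a), the solution is $\psi=\rho^2/2$.

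**Corollary 3.3.** *The following hold for every $i$.*

*(a) Under Assumption 2(a), $A_{ij}=1$ for the $\lfloor(1-\bar\delta)b\rfloor$ nearest clean neighbors of $x_i$, and $A_{ij}=0$ outside its $\lceil(1+\bar\delta)b\rceil$ nearest clean neighbors.*

*(b) Under Assumption 2(b), the fraction of row $i$ of $A$ carried by the $b$ nearest clean neighbors of $x_i$ is at most $C(zh^2/\tau)^{m/2}+\bar\delta$, where $z=\sqrt{\log(e+\tau/h^2)}$.*

Hence almost all selected neighbors are wrong when $\tau\gg h^2$. The spectrum is nonetheless correct. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of
$$
\mathcal L=-\frac1p\operatorname{div}(p\nabla\,\cdot\,),
$$
with eigenfunctions $g_k$ orthonormal in $L^2(p)$. Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of the matrix $L$ in Algorithm 1, with orthogonal eigenvectors $u_k$.

**Theorem 3.4.** *Fix $k$. All $S_i$ are positive, and*
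$$
|\hat\lambda_k-\lambda_k|\le\bar\delta .
$$
*Moreover, some $u\in\operatorname{span}\{u_l:\lambda_l=\lambda_k\}$ satisfies $\frac1n\sum_i(u(i)-g_k(x_i))^2\le\bar\delta^2$.*

For example, let $\Sigma(x,s)=a(x,s)E^2I_d$, with $a$ a fixed positive Lipschitz function. Up to logarithms, the error is
$$
b^{-1/2}+(b/n)^{1/m}+E\,d^{1/4}+d^{-1/4}.
$$
Up to logarithms, this allows the whole range $E\ll d^{-1/4}$ of [1] together with every $1\ll b\ll n$. Without noise, the choice $b\asymp n^{2/(m+2)}$ gives the rate $n^{-1/(m+2)}$. For comparison, the rate in [13] for clean nearest-neighbor graphs is $n^{-1/(m+4)}$. Faster rates are known for fixed-bandwidth graphs on clean data [15].

The same proof gives the continuum limit of the unweighted graph, which agrees with that of the clean nearest-neighbor graph [13].

**Corollary 3.5.** *Under Assumption 2(a), the spectral conclusions of Theorem 3.4 also hold for the matrix $2(m+2)v_m^{2/m}h^{-2}(I-A/b)$ and the operator $-p^{-1}\operatorname{div}(p^{1-2/m}\nabla\,\cdot\,)$.*

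## 4 Discussion

Recovering the spectrum does not require recovering the nearest neighbors. It is enough that the selected neighbors are placed isotropically, that they mix locally, and that their spread can be measured. The $b$-matching problem supplies all three properties.

Several questions remain open. Theorem 3.2 and its consequences exclude curves, manifolds with boundary, and bounded $b$. Assumption 2(b) requires the noise covariances to range over a connected family, which we use to connect points with different noise levels. We have not treated the integrality constraint of [4], and we do not claim that the rate $\delta$ is optimal.

## Appendix A. Proof of Theorem 3.1

Put $e=\phi-r$. By (1) and (3), for $i\neq j$,
$$
A_{ij}<1\ \Rightarrow\ e_i+e_j\le D_{ij}+\bar\epsilon,\qquad A_{ij}>0\ \Rightarrow\ e_i+e_j\ge D_{ij}-\bar\epsilon .
$$
Let $M=e_i$ be the largest entry of $e$. The set $I=\{k\ne i:D_{ik}\le\varrho^2,\ A_{ik}<1\}$ has at least $b+2$ elements, and $e_k\le\varrho^2+\bar\epsilon-M$ on $I$.

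Let $J$ consist of all $j$ with $A_{kj}>0$ for some $k\in I$. Counting row and column sums gives $|J|\ge|I|$. For such $k$ and $j$,
$$
D_{kj}+(M-e_j)\le\varrho^2+2\bar\epsilon .
$$
Both terms on the left are nonnegative. Hence every $j\in J$ satisfies $e_j\ge M-\varrho^2-2\bar\epsilon$ and $D_{ij}\le4\varrho^2+4\bar\epsilon$.

Since $|J|\ge b+2$, two distinct $j,j'\in J$ have $A_{jj'}<1$. Therefore
$$
2M-2\varrho^2-4\bar\epsilon\le D_{jj'}+\bar\epsilon\le16\varrho^2+17\bar\epsilon,
$$
so $M\le9\varrho^2+11\bar\epsilon$. Every row of $A$ has a positive entry, so $\min_je_j\ge-M-\bar\epsilon$. Finally, $\hat D_{ij}-D_{ij}=\epsilon_{ij}-e_i-e_j$. ∎

## Appendix B. Notation and supporting lemmas for the proof of Theorem 3.2

Let $\Lambda=\log n$. We write $X\lesssim Y$ for $X\le C\Lambda^CY$, and $X=\widetilde O(Y)$ for $|X|\lesssim Y$. The symbol $\asymp$ hides constants only. Throughout, $n$ is large and $\delta\le\Lambda^{-C_0}$, where $C_0$ is chosen last. Note that $n\ell^m\ge b\ge\delta^{-2}$.

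A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We intersect only polynomially many such events. The standard Gaussian distribution function is denoted by $\Phi$.

### B.1 Stability of the dual variables

The first lemma is deterministic. It says that a guess for $\phi$ is uniformly accurate if it gives nearly correct degrees and the pairs near its threshold form a graph that is far from bipartite.

**Lemma B.1.** *Let $w$ be a symmetric matrix, $e\in\mathbb R^n$, and $A\in\mathcal A_b$. For $i\ne j$, suppose that $A_{ij}=1$ when $w_{ij}<e_i+e_j$ and $A_{ij}=0$ when $w_{ij}>e_i+e_j$. For $t>0$, define the zero-diagonal matrices*
$$
B^\pm_{ij}=\mathbf 1\{w_{ij}<\pm t\},\qquad \bar B=\tfrac12(B^++B^-),\qquad H=B^+-B^- .
$$
*Suppose that, for some $\kappa,\bar\kappa>0$:*

1. *every row sum of $\bar B$ is within $\kappa/8$ of $b$;*
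2. *every row sum of $H$ is at most $\bar\kappa$;*
3. *$\sum_{i,j}H_{ij}|y_i+y_j|\ge\kappa\|y\|_1$ for all $y\in\{-1,0,1\}^n$.*

*Then $\|e\|_\infty\le16\,t\,(\bar\kappa/\kappa)\log(2n+1)$.*

*Proof.* Condition 3 extends to all $y\in\mathbb R^n$: apply it to the vectors $\operatorname{sign}(y_i)\mathbf 1\{|y_i|>a\}$ and integrate over $a>0$.

Take $y_i=\sinh(\beta e_i)$ with $\beta=\kappa/(16t\bar\kappa)$. Then $y_i+y_j$ has the sign of $e_i+e_j$. If $e_i+e_j>t$, then $A_{ij}\ge B^+_{ij}$. If $e_i+e_j>0$, then $A_{ij}\ge B^-_{ij}$. Negative values are treated symmetrically, and in all cases
$$
(A_{ij}-\bar B_{ij})(y_i+y_j)\ge H_{ij}|y_i+y_j|\Big(\tfrac12-\mathbf 1\{|e_i+e_j|\le t\}\Big).
$$
When $|e_i+e_j|\le t$, the mean value theorem gives $|y_i+y_j|\le\beta t(2+|y_i|+|y_j|)$. Summing over $i,j$ and using the three conditions,
$$
\tfrac\kappa4\|y\|_1\ge\tfrac\kappa2\|y\|_1-\tfrac\kappa8\big(n+\|y\|_1\big).
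$$
Thus $\|y\|_1\le n$, and $\beta|e_i|\le\log(2n+1)$ for every $i$. ∎

### B.2 The limiting equation

Given a solution $\psi$ of (5), a shift $a\in\mathbb R$, points $\theta=(x,s)$ and $\theta'=(x',s')$, and $v\in T_x\mathcal M$, define
$$
\begin{aligned}
W^a(\theta,\theta')&=\Pr\{\|x-x'\|^2<\psi(\theta)+\psi(\theta')+a+\tau(\theta,\theta')Z\},\\
k^a_\theta(v,s')&=\frac{np(x)}b\Pr\{|v|^2<\psi(x,s)+\psi(x,s')+a+\tau_x(s,s')Z\},\\
N_\theta(a)&=\iint k^a_\theta(v,s')\,dv\,ds' .
\end{aligned}
$$
Equation (5) says that $N_\theta(0)=1$. For a parameter $\gamma>0$, a *box* is the product of a geodesic ball of radius $\gamma\ell/2$ and a subinterval of $[0,1]$ of length $\gamma$. For a small constant $c_0$, we call $\tau\le c_0h^2$ the *weak case* and $\tau>c_0h^2$ the *strong case*. Recall that $z=\sqrt{\log(e+\tau/h^2)}\lesssim1$.

**Lemma B.2.** *Equation (5) has a unique continuous solution. For suitable $c_0$ and $\gamma=\Lambda^{-C}$, it has the following properties.*

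*(i) $|\psi|\lesssim\ell^2$, and $\psi$ is $\widetilde O(\ell^2)$-Lipschitz in $x$. In the weak case $|\psi-\rho^2/2|\le C\tau$. In the strong case $|\psi|\le C\tau z$.*

*(ii) $N_\theta$ is convex and nondecreasing. For $|a|\le\gamma\ell^2$, we have $N_\theta(a)\le2$, $N_\theta'(a)\lesssim\ell^{-2}$ and $N_\theta''(a)\lesssim\ell^{-4}$.*

*(iii) If $\theta,\theta'$ lie in one box and $|a|\le\gamma\ell^2$, then $W^a(\theta,\theta')\gtrsim(h/\ell)^m$. In the strong case, also $\partial_aW^a(\theta,\theta')\gtrsim\ell^{-2}(h/\ell)^m$.*

*Proof.* Let $q=m/2\ge1$ and $T(u,\sigma)=\mathbb E(u+\sigma Z)_+^q$. This function is jointly convex, and it is nondecreasing in $u$ and in $\sigma\ge0$. For $\sigma>0$ it equals $\sigma^qI(u/\sigma)$, where $I(y)=\int_0^\infty r^q\Phi'(r-y)\,dr$. The asymptotics of this integral and its derivatives as $y\to\pm\infty$ give
$$
I(y)\asymp(1+y)^q\quad(y\ge0),\qquad I(y)\asymp\Phi'(y)(1+|y|)^{-q-1}\quad(y\le0), \tag{6}
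$$
and, with $\Theta=(1+u_-/\sigma)/(\sigma+u_+)$,
$$
\partial_uT\asymp\Theta T,\qquad \partial_u^2T\le C\Theta^2T,\qquad \partial_\sigma T=\sigma\partial_u^2T\le C(1+u_-/\sigma)\,\partial_uT. \tag{7}
$$

**Step 1: uniqueness.** Fix $x$, and let $e$ be the difference of two solutions. Multiply the difference of their equations by $e(s)$, integrate, and symmetrize. Strict monotonicity of $T$ in $u$ forces $e(s)+e(s')\equiv0$, so $e=0$. If $\tau=0$, the same argument applies with $\rho^2/2$ as one of the solutions.

**Step 2: the weak case.** Divide $\psi$ and $\tau_x$ by $\rho(x)^2$. The left side of (5) is a $C^1$ map on $C[0,1]\times C([0,1]^2)$ near $(\frac12,0)$. Its derivative in $\psi$ at this point is $e\mapsto q(e+\int e)$, which is invertible.

For small $c_0$, the implicit function theorem gives a solution satisfying (i), with $\psi\ge\rho^2/4$. Thus $\Theta\le Ch^{-2}$ on the relevant range, and (ii) follows from (7), or from $T=u^q$ if $\tau=0$. In (iii) we have $W^a\ge\frac12$.

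**Step 3: an a priori bound in the strong case.** Now $\ell^2\asymp\tau$. Fix $x$, drop it from $\psi$ and $\rho$, and let $\psi$ be a continuous solution. For $\sigma\in[c\tau,\tau]$, define $u_*(\sigma)$ by $T(u_*,\sigma)=\rho^m$. By (6) and (7),
$$
u_*\le C\tau,\qquad 1+(u_*)_-/\sigma\asymp z,\qquad |u_*'|\le Cz .
$$
Put $\chi(s)=\psi(s)-\frac12u_*(\tau_x(s,s))$ and $M=\max\chi$. The Cauchy–Schwarz inequality gives
$$
\tau_x(s,s')\le\tfrac12\big(\tau_x(s,s)+\tau_x(s',s')\big). \tag{8}
$$
By (8) and the convexity of $T$, the integrand in (5) is less than $\rho^m$ whenever $\chi(s)+\chi(s')<0$. Hence $\chi\ge-M$, and $|\psi|\le C\tau z+M$. Subtracting (5) at two values of $s$ and using the last bound in (7) shows that $\psi$ is $C(\tau z+M)$-Lipschitz.

Let $M_0=C_*\tau\log(1+z)/z$ with $C_*\ge1$, and suppose that $M=\chi(s_0)\ge M_0$. For a small $c_1$ independent of $C_*$ and all $|s'-s_0|\le c_1z^{-2}$, the Lipschitz bounds give
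$$
\psi(s_0)+\psi(s')\ge u_*(\tau_x(s_0,s'))+M .
$$
Equation (5) at $s_0$ then implies that, for some $\sigma\in[c\tau,\tau]$,
$$
T(u_*+M_0,\sigma)/T(u_*,\sigma)\le z^2/c_1 .
$$
If $z$ exceeds a large constant, then $\Theta\ge cz/\tau$ on $[u_*,u_*/2]$, so the logarithm of this ratio is at least $c\min\{C_*\log(1+z),z^2\}$. For bounded $z$, convexity shows that the ratio is at least $1+cM_0/\tau$. In both cases a large $C_*$ gives a contradiction.

Therefore $|\chi|\le M_0$. In particular, $-C\tau z\le\psi\le C\tau$, and $\psi$ is $C\tau z$-Lipschitz in $s$. Moreover, $y_0=2\psi(s)/\tau_x(s,s)$ is within $C\log(1+z)/z$ of a number $y_*\in[-Cz,C]$ with $I(y_*)\asymp(h/\ell)^m$. By (6),
$$
\min\{\Phi(y),\Phi'(y),I(y)\}\gtrsim(h/\ell)^m\qquad\text{whenever }|y-y_0|\le C/z. \tag{9}
$$

**Step 4: existence and dependence on $x$.** The linearization of (5) at a solution is
$$
e\mapsto\Big(\int\partial_uT\,ds'\Big)(e+Pe),
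$$
where $P$ is the Markov operator with kernel proportional to $\partial_uT$. By (7), the prefactor is within logarithmic factors of $\rho^m/\tau$. By (9), $P(s,s')\gtrsim1$ for $|s-s'|\le z^{-2}$. Consequently, $P(s,\cdot)$ and $P^2(s,\cdot)$ share mass at least $\beta\gtrsim1$ for every $s$.

If $e+Pe=f$, then $2e=2f-Pf+(P^2-P)e$. Hence $2\beta\|e\|_\infty\le3\|f\|_\infty$. Since $P$ is compact, $I+P$ is invertible on $C[0,1]$, and its inverse has norm $\widetilde O(1)$.

Deform the constant function $\tau$, for which (5) has a constant solution, linearly into $\tau_x$. This deformation preserves (8) and the upper, lower and Lipschitz bounds. The set of parameters with a solution is open by the implicit function theorem. It is closed by Step 3 and the Arzelà–Ascoli theorem. So a solution exists.

By (7) and the bound on the inverse, infinitesimal changes of the data satisfy
$$
\|\dot\psi\|_\infty\lesssim\tau|\dot\rho/\rho|+\|\dot\tau_x\|_\infty .
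$$
This gives the Lipschitz bound in $x$ and completes (i). Property (ii) follows from (7), since $\Theta\lesssim\ell^{-2}$. Property (iii) follows from (9) when $\gamma$ is small enough. ∎

Define $\omega(\theta)=\frac12\int_{-\infty}^0N_\theta(a)\,da$. Conditioning on $Z$ and $s'$ and applying (4) gives the exact identity
$$
\iint vv^T\,k^0_\theta(v,s')\,dv\,ds'=\omega(\theta)I_m. \tag{10}
$$
By (i), $\omega\lesssim\ell^2$. By convexity, $\omega\ge1/(4N_\theta'(0))\gtrsim\ell^2$.

### B.3 Threshold graphs

Write $\psi_i=\psi(\theta_i)$ and $w_{ij}=\widetilde D_{ij}-r_i-r_j-\psi_i-\psi_j$. Let $\Gamma_{ij}=0$ under Assumption 2(a), and $\Gamma_{ij}=2\langle\eta_i,\eta_j\rangle$ under Assumption 2(b). Define the zero-diagonal matrices
$$
G^a_{ij}=\mathbf 1\{D_{ij}<\psi_i+\psi_j+a+\Gamma_{ij}\},\qquad W^a_{ij}=W^a(\theta_i,\theta_j).
$$

Besides the Bernstein and Hanson–Wright inequalities [22], we use two published results.

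* **Gaussian approximation** [21, Theorem 1.1]. Let $Y=\sum_l\xi_l\alpha_l$, where the $\xi_l$ are independent and centered, with unit variance and bounded sub-Gaussian norm, and the $\alpha_l\in\mathbb R^2$ satisfy $|\alpha_l|\le\alpha$. Let $Y'$ be centered Gaussian with the same covariance. For every Borel set $B$ with $\lambda$-neighborhood $B^\lambda$, we have $\Pr\{Y\in B\}\le\Pr\{Y'\in B^\lambda\}+Ce^{-\lambda/(C\alpha)}$. The same holds with $Y$ and $Y'$ exchanged.
* **Matrix Chernoff inequality** [23]. If $X_i$ are independent positive semidefinite matrices of size at most $n$ with $\|X_i\|\le K$, then w.o.p. $\|\sum X_i\|\le C(\|\sum\mathbb EX_i\|+K\Lambda^2)$.

**Lemma B.3.** *There are deterministic $R$ and $a_0$, with $4\ell\le R\lesssim\ell$ and $a_0\lesssim\delta\ell^2$, such that the following hold for $a\le\gamma\ell^2/2$.*

*(i) W.o.p., simultaneously for all such $a$,*
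$$
G^{a-a_0}_{ij}\le\mathbf 1\{w_{ij}<a\}\le G^{a+a_0}_{ij}\qquad(i\neq j).
$$
*These graphs join only points at geodesic distance at most $R$, and they are empty if $a<-R^2$.*

*(ii) Fix $a$ and a measurable function $F$ with $|F|\le1$. W.o.p., for every $i$,*
$$
\frac1b\sum_jG^a_{ij}F(\theta_i,\theta_j)=\iint k^a_{\theta_i}(v,s')\,F\big(\theta_i,(\exp_{x_i}v,s')\big)\,dv\,ds'+\widetilde O(\delta),
$$
*and the same holds with $W^a$ in place of $G^a$.*

*(iii) For fixed $a$, w.o.p. $\|G^a-W^a\|_{\rm op}\lesssim\delta b$.*

*(iv) Regarding the kernels as functions of $|v|$ and $s'$,*
$$
\iint\sup_{x':\,\operatorname{dist}(x,x')\le R}\big|k^0_{(x',s)}-k^0_{(x,s)}\big|\,dv\,ds'\lesssim\delta .
$$
*In particular, $\omega(x',s)=(1+\widetilde O(\delta))\,\omega(x,s)$ for such $x'$.*

*Proof.* **Step 1: the noise.** Assume case (b), and condition on all the $\theta_i$. Write $\tau_{ij}=\tau(\theta_i,\theta_j)$ and $\Gamma_{ij}=\langle\xi_i,\alpha_{ij}\rangle$, where $\alpha_{ij}=2\Sigma(\theta_i)^{1/2}\eta_j$.

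The matrix $4\Sigma(\theta_j)^{1/2}\Sigma(\theta_i)\Sigma(\theta_j)^{1/2}$ has trace $\tau_{ij}^2$ and norm at most $4\nu^4\tau^2$. The Hanson–Wright inequality and sub-Gaussian tail bounds give, w.o.p. for all distinct $i,j,k$,
$$
\|\alpha_{ij}\|^2=(1+\widetilde O(\nu^2))\tau_{ij}^2,\qquad |\langle\alpha_{ij},\alpha_{ik}\rangle|\lesssim\nu^2\tau^2,\qquad \|\alpha_{ij}\|_\infty\lesssim\nu^2\tau. \tag{11}
$$
They also give
$$
|\Gamma_{ij}|\lesssim\tau,\qquad |\epsilon_{ij}+\Gamma_{ij}|\lesssim\nu(\ell^2+D_{ij}), \tag{12}
$$
since $\epsilon_{ij}+\Gamma_{ij}$ has sub-Gaussian norm at most $C\nu\sqrt{\tau D_{ij}}$. In case (a), (12) holds by assumption.

By (12) and Lemma B.2(i), each event in (i) forces $D_{ij}\lesssim\ell^2$ and $-a\lesssim\ell^2$. It therefore forces $|\epsilon_{ij}+\Gamma_{ij}|\lesssim\delta\ell^2$. Together with the reach bound, this proves (i).

Return to case (b), and condition on $\eta_j,\eta_k$ satisfying (11). The pair $(\Gamma_{ij}/\tau_{ij},\Gamma_{ik}/\tau_{ik})$ has covariance $I_2+\widetilde O(\nu^2)$. By the Gaussian approximation, its quadrant probabilities lie between those of a standard Gaussian pair with thresholds shifted by $\pm\lambda$, where $\lambda\lesssim\nu^2$, up to negligible terms. Also $\Phi(y\pm\lambda)=(1+O(\lambda\Lambda))\Phi(y)$, up to a negligible term. So, up to negligible terms,
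$$
\mathbb E[G^a_{ij}\mid\eta_j]=(1+\widetilde O(\nu^2))W^a_{ij},\qquad \mathbb E[G^a_{ij}G^a_{ik}\mid\eta_j,\eta_k]=(1+\widetilde O(\nu^2))W^a_{ij}W^a_{ik}. \tag{13}
$$

**Step 2: flattening.** For a suitable $R$, the contributions of $|Z|>\Lambda$ and of distances beyond $R$ are negligible. For $x'=\exp_xv$ with $|v|\le R$,
$$
\|x-x'\|^2=|v|^2+\widetilde O(\ell^4),\qquad p(x')\,dx'=(1+\widetilde O(\ell))\,p(x)\,dv .
$$
Replacing $x'$ by $x$ changes $\psi$ and $\tau(\cdot,\cdot)Z$ by $\widetilde O(\ell^3)$.

All these changes are enclosed by a factor $1\pm\widetilde O(\ell)$ and a shift of $a$ by $\pm a_0$. The enclosing kernels differ in $L^1$ by $\widetilde O(\delta)$, because $N_\theta(a+a_0)-N_\theta(a-a_0)\lesssim\delta$ by Lemma B.2(ii). This proves (iv), using (10) for its last claim.

It also shows that $\frac nb\mathbb E[W^a_{ij}F(\theta_i,\theta_j)\mid\theta_i]$ equals the integral in (ii) up to $\widetilde O(\delta)$. Bernstein's inequality, given $\theta_i$, proves (ii) for $W^a$. In particular, the row sums of $W^a$ are at most $3b$ w.o.p.

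Under case (a), $G^a=W^a$ and the proof is complete. Under case (b), the entries of row $i$ of $G^a$ are independent given $\eta_i$ and all the $\theta_j$. So (13) and Bernstein's inequality prove (ii) for $G^a$.

**Step 3: the operator norm.** Split $[n]$ in halves recursively. This writes $G^a-W^a$ as a sum of $O(\Lambda)$ matrices, each a direct sum of symmetrized rectangular blocks. It suffices to bound one block $I\times J$ with $I\cap J=\emptyset$.

Condition on all the $\theta_i$ and on $(\eta_j)_{j\in J}$ satisfying (11). The rows $Y_i=(G^a_{ij}-W^a_{ij})_{j\in J}$, for $i\in I$, are then independent. By (13), up to negligible terms,
$$
\mathbb EY_{ij}^2\le3W^a_{ij},\qquad |\mathbb EY_{ij}Y_{ik}|\lesssim\nu^2W^a_{ij}W^a_{ik}\quad(j\ne k).
$$
Bounding absolute row sums gives $\|\sum_i\mathbb EY_iY_i^T\|\lesssim b+\nu^2b^2$.

By (ii), w.o.p. all $\|Y_i\|^2\le6b$. Apply the matrix Chernoff inequality to $Y_iY_i^T\mathbf 1\{\|Y_i\|^2\le6b\}$. The block then has norm $\widetilde O(\sqrt b+\nu b)=\widetilde O(\delta b)$. ∎

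Let $Q$ be $[n]$ or the set of indices of the sample points in a fixed box. Expanding the square and using (ii) and (iii), we obtain, w.o.p. for all $f\in\mathbb R^n$,
$$
\Big|\sum_{i,j\in Q}(G^a_{ij}-W^a_{ij})(f_i\pm f_j)^2\Big|\lesssim\delta b\sum_{i\in Q}f_i^2. \tag{14}
$$

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* We apply Lemma B.1 with $e_i=\phi_i-r_i-\psi_i$ and $t=\Lambda^{C_1}\delta\ell^2$. Until $C_1$ is fixed below, the hidden exponents do not depend on it. We may assume that $2a_0\le t\le\gamma\ell^2/4$ and $t^2/\ell^4\le\delta$.

**Step 1: row sums.** By Lemma B.3(i),(ii) and Lemma B.2(ii),
$$
\sum_j\bar B_{ij}=\tfrac b2\big(N_{\theta_i}(t)+N_{\theta_i}(-t)\big)+\widetilde O(\delta b)=b+\widetilde O(\delta b),\qquad \sum_jH_{ij}\lesssim\frac{bt}{\ell^2}. \tag{15}
$$

**Step 2: the expected shell.** Let $\bar H=W^{t/2}-W^{-t/2}$. We claim that, w.o.p. for all $y\in\mathbb R^n$,
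$$
\sum_{i,j}\bar H_{ij}|y_i+y_j|\gtrsim\frac{bt}{\ell^2}\,\|y\|_1. \tag{16}
$$
In both cases we sum the following inequality over triangles:
$$
2|y_i|\le|y_i+y_j|+|y_j+y_k|+|y_k+y_i|. \tag{17}
$$

In the strong case, cover $\mathcal M\times[0,1]$ by boxes with bounded overlap. W.o.p. each box $Q$ contains $|Q|\gtrsim n\ell^m$ sample points. By (17),
$$
\sum_{i\ne j\in Q}|y_i+y_j|\ge c|Q|\sum_{i\in Q}|y_i| .
$$
Within a box, $\bar H_{ij}\gtrsim t\ell^{-2}(h/\ell)^m$ by Lemma B.2(iii). Since $nh^m=b$, this gives (16).

In the weak case, put $\varepsilon=\max\{t,\tau\}/(8h^2)$. Let $U$ be the graph joining $i\ne j$ when
$$
|D_{ij}-\rho(x_i)\rho(x_j)|\le\varepsilon h^2 .
$$
On its edges, Lemma B.2(i) gives $|D_{ij}-\psi_i-\psi_j|\le t/4+C\tau$. Hence $\bar H_{ij}\ge ct/(\varepsilon h^2)$ there.

We have $h\ll\varepsilon\le c_0$. So, in normal coordinates, the possible neighbors of $x_i$ lie between two annuli of radius $\rho(x_i)$ and relative thickness of order $\varepsilon$. This region has volume $\asymp\varepsilon h^m$. Because $m\ge2$, two spheres of radius $\rho$ whose centers are about $\rho$ apart intersect transversally. The possible common neighbors of an edge therefore fill a region of volume $\asymp\varepsilon^2h^m$.

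Since $\varepsilon^2b\ge\Lambda^2$, w.o.p. every degree in $U$ is $\asymp\varepsilon b$, and every edge lies in $\asymp\varepsilon^2b$ triangles. Summing (17) over these triangles gives
$$
\sum_{i,j}U_{ij}|y_i+y_j|\ge c\,\varepsilon b\,\|y\|_1 .
$$
This proves (16).

**Step 3: the observed shell.** By Lemma B.3(i), $H\ge G^{t/2}-G^{-t/2}$. For $y\in\{-1,0,1\}^n$ we have $|y_i+y_j|\le(y_i+y_j)^2\le2|y_i+y_j|$. Hence (14) gives
$$
\sum_{i,j}H_{ij}|y_i+y_j|\ge\tfrac12\sum_{i,j}\bar H_{ij}|y_i+y_j|-\widetilde O(\delta b)\|y\|_1 .
$$
Fix $C_1$ so large that the coefficient in (16) dominates the errors $\widetilde O(\delta b)$ here and in (15). Lemma B.1 then applies with $\bar\kappa/\kappa\lesssim1$ and gives $\|e\|_\infty\lesssim t$. ∎

From now on, hidden exponents may depend on $C_1$. By (3) and Lemma B.3(i), there is a deterministic $a_1\lesssim\delta\ell^2$ such that, w.o.p., $a_1>2\|e\|_\infty+a_0$ and
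$$
G^{-a_1}\le A\le G^{a_1}\quad\text{entrywise}. \tag{18}
$$
The row sums of these two graphs differ by $\widetilde O(\delta b)$. So, for each fixed $F$ with $|F|\le1$, w.o.p. for all $i$,
$$
\frac1b\sum_jA_{ij}F(\theta_i,\theta_j)=\iint k^0_{\theta_i}(v,s')\,F\big(\theta_i,(\exp_{x_i}v,s')\big)\,dv\,ds'+\widetilde O(\delta). \tag{19}
$$

*Proof of Corollary 3.3.* (a) Here $\psi=\rho^2/2$.Ps By (18), row $i$ of $A$ lies between the indicators of two balls about $x_i$ with radii $(1\pm\widetilde O(\delta))\rho(x_i)$. W.o.p. each contains $(1+\widetilde O(\delta))b$ sample points.

(b) In the weak case the bound is trivial, so assume the strong case. W.o.p. the $b$ nearest clean neighbors of $x_i$ lie within geodesic distance $2\rho(x_i)$. By (19), their fraction of row $i$ is at most
$$
C\int_0^1\Phi(y(s'))\,ds'+\widetilde O(\delta),\qquad y(s')=\frac{\psi_i+\psi(x_i,s')}{\tau_{x_i}(s_i,s')} .
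$$
Since $|y|\le Cz$, (6) gives $\Phi(y)\le Cz^{m/2}I(y)$. Finally, (5) gives $\int I(y(s'))\,ds'\le C(h^2/\tau)^{m/2}$. ∎

## Appendix D. Proofs of Theorem 3.4 and Corollary 3.5

**Step 1: the slack measures the spread.** We have
$$
S_i=\int_0^\infty\#\{j\neq i:\ w_{ij}<e_i+e_j-a\}\,da .
$$
The integrand lies between the degrees of $i$ in $G^{-a-a_1}$ and $G^{-a+a_1}$, and it vanishes for $a>2R^2$. Apply Lemma B.3(ii) on a grid of spacing $\delta\ell^2$ and use monotonicity. This gives
$$
S_i=b\int_{-\infty}^0N_{\theta_i}(a)\,da+\widetilde O(\delta b\ell^2)=2b\,\omega(\theta_i)\big(1+\widetilde O(\delta)\big).
$$

Both matrices under study are therefore Laplacians with edge weights $A_{ij}(c_i+c_j)$, where
$$
c_i=\big(1+\widetilde O(\delta)\big)\frac{\varpi(x_i)}{b\,\omega(\theta_i)} \tag{20}
$$
and $\varpi$ is a fixed smooth positive function. In Theorem 3.4, $c_i=2/S_i$ and $\varpi=1$. In Corollary 3.5, $\omega=\rho^2/(m+2)$, $c_i=(m+2)v_m^{2/m}/(bh^2)$, and $\varpi=p^{-2/m}$.

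We treat the two together. Let $L$ be this Laplacian, and let $(\lambda_l,g_l)$ be the eigenpairs of $-p^{-1}\operatorname{div}(p\varpi\nabla\,\cdot\,)$. Identifying functions with their sample values, write
$$
\langle f,g\rangle_n=\frac1n\sum_if_ig_i,\qquad \mathcal D(f,g)=\langle f,Lg\rangle_n=\frac1n\sum_{i,j}c_iA_{ij}(f_j-f_i)(g_j-g_i).
$$
Also set $\mathcal D(f)=\mathcal D(f,f)$ and $\|f\|_*^2=\|f\|_n^2+\mathcal D(f)$.

**Step 2: a local Poincaré inequality.** Let $Q$ be a box, and let $\bar f_Q$ be the sample mean of $f$ on it. Use (18), Lemma B.2(iii), and (14) applied to $f-\bar f_Q$. They give
$$
\sum_{i\in Q}(f_i-\bar f_Q)^2\lesssim\frac1b\sum_{i,j\in Q}A_{ij}(f_i-f_j)^2 .
$$
For a ball $B\subset\mathcal M$ of radius $3R$, cover $B\times[0,1]$ by $\widetilde O(1)$ boxes over the concentric ball $B'$ of radius $4R$. Choose them so that any two are linked by a chain in which consecutive boxes overlap in a constant fraction of their volume. W.o.p. each such overlap contains $\gtrsim n\ell^m$ sample points. Comparing means along these chains yields
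$$
\sum_{x_i\in B}(f_i-\bar f_B)^2\lesssim\frac1b\sum_{x_i,x_j\in B'}A_{ij}(f_i-f_j)^2. \tag{21}
$$

Let $\{o_\alpha\}$ be a maximal $\ell$-separated set in $\mathcal M$. Choose a smooth partition of unity $\{\chi_\alpha\}$, with $\chi_\alpha$ supported within $2\ell$ of $o_\alpha$, such that $|\nabla\chi_\alpha|\le C/\ell$ and $\int\chi_\alpha\asymp\ell^m$. Write $\alpha\sim\beta$ if $\operatorname{dist}(o_\alpha,o_\beta)\le2R$, and define
$$
f_\alpha=\frac{\sum_i\chi_\alpha(x_i)f_i}{\sum_i\chi_\alpha(x_i)},\qquad Jf=\sum_\alpha f_\alpha\chi_\alpha .
$$
Sum (21) over the balls centered at the $o_\alpha$, which have overlap $\widetilde O(1)$. By Jensen's inequality and (20),
$$
\frac1n\sum_{i,\alpha}\chi_\alpha(x_i)(f_i-f_\alpha)^2+\ell^m\sum_{\alpha\sim\beta}(f_\alpha-f_\beta)^2\lesssim\ell^2\,\mathcal D(f). \tag{22}
$$
On the support of $\chi_\alpha$, both $|Jf-f_\alpha|$ and $\ell|\nabla Jf|$ are at most $C\max_{\beta\sim\alpha}|f_\beta-f_\alpha|$. So (22) implies
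$$
\|f-Jf\|_n^2\lesssim\ell^2\mathcal D(f),\qquad \|\nabla Jf\|_2^2\lesssim\mathcal D(f),\qquad \|f\|_n^2\le C\|Jf\|_2^2+\widetilde O(\ell^2)\mathcal D(f). \tag{23}
$$

**Step 3: weak consistency.** Fix a smooth $g$ with $\|g\|_{C^2}\lesssim1$. We show that, w.o.p. for all $f\in\mathbb R^n$,
$$
\Big|\langle f,g\rangle_n-\int(Jf)\,g\,p\Big|+\Big|\mathcal D(f,g)-\int\langle\nabla Jf,\nabla g\rangle\,\varpi p\Big|\lesssim\delta\|f\|_*. \tag{24}
$$
Bernstein's inequality gives $\langle\chi_\alpha,g\rangle_n=\int\chi_\alpha gp+\widetilde O(\delta\ell^m)$. Since $\ell^m\sum_\alpha|f_\alpha|\le C\|f\|_n$, the bound on the first term follows from (23).

For the second term, consider
$$
(Lg)_i=\sum_jA_{ij}(c_i+c_j)\big(g(x_i)-g(x_j)\big).
$$
By (20) and Lemma B.3(iv), we may replace $c_i$ and $c_j$ by $\varpi(x_i)/(b\,\omega(x_i,s_i))$ and $\varpi(x_i)/(b\,\omega(x_i,s_j))$, with relative error $\widetilde O(\delta)$. Now apply (19), restricting the test function to distances at most $R$. The linear Taylor term of $g$ integrates to zero because $k^0$ is radial in $v$. Hence
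$$
\|Lg\|_\infty\lesssim1+\delta/\ell\lesssim\delta/\ell .
$$
By (23), it follows that $|\mathcal D(f-Jf,g)|\lesssim\delta\,\mathcal D(f)^{1/2}$.

It remains to evaluate
$$
\mathcal D(Jf,g)=\sum_{\alpha\sim\beta}(f_\beta-f_\alpha)\cdot\frac1n\sum_ic_i\chi_\alpha(x_i)\sum_jA_{ij}\chi_\beta(x_j)\big(g(x_j)-g(x_i)\big).
$$
The coefficient of $f_\beta-f_\alpha$ does not depend on $f$. Apply (19) to the sum over $j$ and Bernstein's inequality to the sum over $i$. This replaces each coefficient by the corresponding integral, with error $\widetilde O(\delta\ell^{m-1})$. By Cauchy–Schwarz and (22), the total error is $\widetilde O(\delta)\mathcal D(f)^{1/2}$.

Up to this error, $\mathcal D(Jf,g)$ equals
$$
\int_{\mathcal M}\int_{|v|\le R}\mathcal K_x(|v|)\,\big(Jf(\exp_xv)-Jf(x)\big)\big(g(\exp_xv)-g(x)\big)\,dv\,dx,
$$
where
$$
\mathcal K_x(|v|)=\varpi(x)p(x)\iint\frac{k^0_{(x,s)}(v,s')}{\omega(x,s)}\,ds\,ds' .
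$$
Write the increment of $Jf$ as an integral along the geodesic. Since the geodesic flow preserves $|v|$ and the measure $dx\,dv$, the expression becomes
$$
\int_0^1\!\int_{\mathcal M}\!\int_{|v|\le R}\mathcal K_{\exp_x(-tv)}(|v|)\,\langle\nabla Jf(x),v\rangle\,\Big(\langle\nabla g(x),v\rangle+\widetilde O(\ell^2)\Big)\,dv\,dx\,dt .
$$
By Lemma B.3(iv), replacing the kernel by $\mathcal K_x$ and dropping the remainder costs $\widetilde O(\delta)\|\nabla Jf\|_2$. By (10), $\int vv^T\mathcal K_x\,dv=\varpi(x)p(x)I_m$, and the part with $|v|>R$ is negligible. Together with (23), this proves (24).

**Step 4: eigenvalues.** Let $K$ be the number of $\lambda_l$ not exceeding $\Lambda^{C_2}$, where $C_2$ is large compared with the exponents in (23). Weyl's law and elliptic regularity give $K\lesssim1$ and $\|g_l\|_{C^2}\lesssim1$ for $l\le K$. By (24) and integration by parts,
$$
\big|\mathcal D(f,g_l)-\lambda_l\langle f,g_l\rangle_n\big|\lesssim\delta\|f\|_*\qquad(f\in\mathbb R^n,\ l\le K). \tag{25}
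$$
Let $V\subset\mathbb R^n$ be the span of the sampled $g_1,\dots,g_K$. W.o.p. their Gram matrix is $I+\widetilde O(n^{-1/2})$. Also $\|g_l\|_*\lesssim1$, since all edges have length at most $R$. By (25), the restriction of $\mathcal D$ to $V$ has eigenvalues $\lambda_l+\widetilde O(\delta)$. The min–max principle gives $\hat\lambda_k\le\lambda_k+\widetilde O(\delta)$.

We next claim that $\mathcal D(f)\ge\Lambda\|f\|_n^2$ for $f\perp V$. Suppose instead that $\|f\|_n=1$ and $\mathcal D(f)<\Lambda$. By (24), the first $K$ Fourier coefficients of $Jf$ are $\widetilde O(\delta)$. Hence
$$
\|Jf\|_2^2\le\widetilde O(\delta^2)+C\Lambda^{-C_2}\|\nabla Jf\|_2^2=o(1),
$$
by the choice of $C_2$. This contradicts the last bound in (23).

For $g\in V$ and $f\perp V$, the claim and (25) give $2|\mathcal D(f,g)|\le\frac12\mathcal D(f)+\widetilde O(\delta^2)\|g\|_n^2$. Consequently,
$$
\mathcal D(g+f)\ge\mathcal D(g)-\widetilde O(\delta^2)\|g\|_n^2+\tfrac\Lambda2\|f\|_n^2 .
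$$
For fixed $k$ and large $n$, the min–max principle now gives $\hat\lambda_k\ge\lambda_k-\widetilde O(\delta)$.

**Step 5: eigenvectors.** Normalize $\|u_l\|_n=1$. Taking the supremum over $f$ in (25) yields
$$
\sum_l\frac{(\hat\lambda_l-\lambda_k)^2}{1+\hat\lambda_l}\,\langle u_l,g_k\rangle_n^2\lesssim\delta^2 .
$$
Apply Step 4 to all indices up to the first one whose eigenvalue exceeds $\lambda_k$. It shows that the fraction above is bounded below by a positive constant whenever $\lambda_l\ne\lambda_k$. Thus $g_k$ is within $\widetilde O(\delta)$ of $\operatorname{span}\{u_l:\lambda_l=\lambda_k\}$ in the norm $\|\cdot\|_n$. ∎

## References

1. K. Li, Y. Kluger, B. Landa. Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise. arXiv:2507.18520.
2. M. Belkin, P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15, 2003.
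3. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
4. T. Jebara, J. Wang, S.-F. Chang. Graph construction and $b$-matching for semi-supervised learning. *ICML*, 2009.
5. B. Landa, R. Coifman, Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.* 3, 2021.
6. B. Landa, X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. *SIAM J. Math. Data Sci.* 5, 2023.
7. X. Cheng, B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. *Inf. Inference* 13, 2024.
8. S. Zhang, G. Mordant, T. Matsumoto, G. Schiebinger. Manifold learning with sparse regularised optimal transport. Preprint, 2023.
9. H. Van Assel, T. Vayer, R. Flamary, N. Courty. SNEkhorn: dimension reduction with symmetric entropic affinities. *NeurIPS*, 2023.
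10. J. Korman, R. McCann. Optimal transportation with capacity constraints. *Trans. Amer. Math. Soc.* 367, 2015.
11. M. D'Achille, F. Mattesini, D. Trevisan. Concentration for random Euclidean combinatorial optimization. arXiv:2602.21851.
12. D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4, 2014.
13. J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. *Appl. Comput. Harmon. Anal.* 60, 2022.
14. X. Cheng, N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.* 61, 2022.
15. N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. Preprint, 2025.
16. N. El Karoui, H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Ann. Statist.* 44, 2016.
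17. D. Ageev, Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573.
18. C. Fefferman, J. Marty, K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025.
19. H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
20. L. Trevisan. Max cut and the smallest eigenvalue. *SIAM J. Comput.* 41, 2012.
21. A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 1987.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
23. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
24. S. Liu, S. Mohanty, T. Schramm, E. Yang. Local and global expansion in random geometric graphs. *STOC*, 2023.
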